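\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{teo}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\begin{center}
{\large \bf Uniform improvement of the optimal unbiased procedure\\ for Gaussian graphical model selection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract.} A Gaussian graphical model records which coordinates of a normal random vector are conditionally dependent. A procedure that selects this graph from a sample may include false edges and may miss true ones, and an additive loss charges for both. Kalyagin, Koldanov, Koldanov and Pardalos proved that thresholding the sample partial correlations minimizes the resulting risk among unbiased procedures. We show that this minimum can be improved uniformly as soon as there are four variables. For every dimension $p\ge4$, every sample size $n>p$ and all positive losses, there is a nonrandomized procedure whose risk is strictly smaller for every covariance matrix with a nonempty graph. On the empty graph the two risks agree, and this is unavoidable. The same conclusion holds for every other choice of constant thresholds. The gain comes from an exchange between the two types of errors: for $n\ge p+3$ no procedure improves on thresholding in the expected numbers of Type I and Type II errors taken separately.

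\section{Introduction}

The graph of a Gaussian graphical model joins two variables when they remain dependent after conditioning on all the others. Recovering this graph from observations is known as Gaussian graphical model selection (GGMS). A classical method tests each possible edge by comparing a sample partial correlation with a threshold \cite{DP04}, \cite{DP07}. The individual test is uniformly most powerful unbiased (UMPU) \cite{KKKP17a}. Using the multiple decision theory of Lehmann \cite{L57}, Kalyagin, Koldanov, Koldanov and Pardalos \cite{KKKP17b} (see also \cite{KKKP19}) combined these tests into a procedure $\delta^{ou}$. They proved that for a fixed sample size it minimizes a weighted sum of the expected numbers of false and missed edges in the class of unbiased procedures. Their theorem does not compare $\delta^{ou}$ with procedures outside this class. We have not found in the literature an answer to the question whether $\delta^{ou}$ is admissible, that is, whether its risk cannot be lowered somewhere without being raised elsewhere.

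The closest results concern normal means. For one-sided hypotheses and a known intraclass covariance matrix, Cohen and Sackrowitz \cite{CS05a} proved that thresholding is admissible under additive loss provided the correlation is not too negative. They also proved inadmissibility of stepwise procedures. In those results either the two expected error counts can be improved together \cite{CS05b}, or an individual test can be improved \cite{CS08}. Stepwise procedures with admissible individual tests are studied in \cite{CSX09} and \cite{GC26}.

In this paper we prove that $\delta^{ou}$ is inadmissible for all $n>p\ge4$ and all positive losses. More precisely, a single procedure has strictly smaller risk than every unbiased procedure whenever the true graph has an edge, and it has the risk of $\delta^{ou}$ when the graph is empty. Neither of the two sources of inadmissibility just mentioned explains this. The tests forming $\delta^{ou}$ are admissible, and we show that for $n\ge p+3$ its pair of expected error counts is admissible too. The gain appears only when the losses are added, as in Stein's theorem on the estimation of several means \cite{S56}. The proof isolates four tests whose edges form a cycle and shows that they cannot be limits of Bayes tests for common priors. A separation argument then turns this fact into a better procedure.

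Section \ref{sec:problem} fixes the notation. Section \ref{sec:decision} recalls the optimality theorem of \cite{KKKP17b} and determines what cannot be improved. Section \ref{sec:cycle} studies the four tests, and Section \ref{sec:correction} finds a joint correction of them. Section \ref{sec:main} contains the main result, and Section \ref{sec:remarks} lists what remains open.

\section{Problem statement}\label{sec:problem}

We observe a sample $x(1),\dots,x(n)$ from the $p$-dimensional distribution $N(\mu,\Sigma)$, where $n>p\ge2$ and $\Sigma$ is positive definite. Put $\theta=(\mu,\Sigma)$ and $K=\Sigma^{-1}$. An unordered pair of distinct indices is written $e=ij$, and $K_e=K_{ij}$. The graph to be selected is identified with its edge set
$$
S(\theta)=\{e: K_e\ne0\}.
$$
The matrix $A=\sum_t(x(t)-\bar x)(x(t)-\bar x)^T$ is independent of the sample mean $\bar x$, and $(\bar x,A)$ is sufficient. On positive definite matrices $A$ has the Wishart density \cite{A03}
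\begin{equation}\label{wishart}
C(K)\,(\det A)^{(n-p-2)/2}\exp(-\tr KA/2).
\end{equation}
The sample partial correlation for $e=ij$ is
$$
r^e=r^e(A)=-\frac{(A^{-1})_{ij}}{\sqrt{(A^{-1})_{ii}(A^{-1})_{jj}}}.
$$
It depends only on the sample correlation matrix $R$. It equals $W_{ij}/\sqrt{W_{ii}W_{jj}}$, where $W$ is the $2\times2$ Schur complement of $A$ on the indices $i,j$. Hence, when the other entries are fixed, $r^e$ is an increasing affine function of $A_e$, and it runs over $(-1,1)$ as $A$ runs over positive definite matrices. Also,
\begin{equation}\label{jacobi}
\det A\,\det A_{-ij}=(1-(r^e)^2)\det A_{-i}\,\det A_{-j},
\end{equation}
where the subscripts list the deleted rows and columns.

\section{Multiple decision approach}\label{sec:decision}

Let $a_e>0$ be the loss for including $e$ falsely and $b_e>0$ the loss for omitting it falsely. The loss $w$ of a selected graph is the sum of these losses over its errors. For a procedure $\delta$, possibly randomized, let $\varphi_e(x)\in[0,1]$ be the probability of including $e$. The expected loss relative to a graph $S$ is
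$$
Risk(S,\theta;\delta)=\sum_{e\notin S}a_e\E_\theta\varphi_e+\sum_{e\in S}b_e(1-\E_\theta\varphi_e),
$$
and the risk is $Risk(\theta;\delta)=Risk(S(\theta),\theta;\delta)$. In \cite{KKKP17b} every pair is counted twice, which only doubles the risk. A procedure is $w$-unbiased if $Risk(\theta;\delta)\le Risk(S,\theta;\delta)$ for all $\theta$ and $S$. We write $N_I(\delta)$ and $N_{II}(\delta)$ for the numbers of false and missed edges, and put
$$
\alpha_e=b_e/(a_e+b_e).
$$

For constants $c_e\in(0,1)$, the {\em threshold procedure} $\delta^c$ is given by $\varphi^c_e=\ind{|r^e|\ge c_e}$. The procedure $\delta^{ou}$ is the one in which $\varphi_e^c$ has size $\alpha_e$. Explicitly, $c_e=1-2q_e$, where $q_e$ is the $(\alpha_e/2)$-quantile of $Be(\frac{n-p}2,\frac{n-p}2)$.

\begin{teo}[\cite{KKKP17b}, Theorem 2]\label{t:known}
The procedure $\delta^{ou}$ is $w$-unbiased, and $Risk(\theta;\delta^{ou})\le Risk(\theta;\delta)$ for every $w$-unbiased $\delta$ and every $\theta$.
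\end{teo}

To compare an arbitrary $\delta$ with $\delta^c$, put $\Delta_e(\theta)=\E_\theta(\varphi_e-\varphi^c_e)$. These functions are continuous, and
\begin{equation}\label{gain}
Risk(\theta;\delta^c)-Risk(\theta;\delta)=\sum_e(a_e+b_e)\bigl(\alpha_e-\ind{K_e=0}\bigr)\Delta_e(\theta).
\end{equation}
The next theorem marks the limits of any improvement. Its first part follows the idea of \cite[Theorem A.1]{CS05a}, and its last part uses priors of the type introduced by Kiefer and Schwartz \cite{KS65}.

\begin{teo}\label{t:limits}
Let $\delta$ be any procedure.
\begin{enumerate}
\item If $Risk(\theta;\delta)\le Risk(\theta;\delta^c)$ for all $\theta$, then equality holds whenever $S(\theta)$ is empty.
\item If $p=2$, then $\delta^{ou}$ is admissible.
\item Let $n\ge p+3$. If $\E_\theta N_I(\delta)\le\E_\theta N_I(\delta^c)$ and $\E_\theta N_{II}(\delta)\le\E_\theta N_{II}(\delta^c)$ for all $\theta$, then $\delta=\delta^c$ almost everywhere.
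\end{enumerate}
\end{teo}

\noindent
{\bf Proof.} 1. Let $S(\theta_0)$ be empty. Approach $\theta_0$ by parameters whose graph is $\{e:\Delta_e(\theta_0)<0\}$. In the limit the sum in (\ref{gain}) is nonnegative, while every term with $\Delta_e(\theta_0)\ne0$ is negative. So all $\Delta_e(\theta_0)$ vanish.

2. There is only one pair. A procedure whose risk is nowhere larger than that of $\delta^{ou}$ is a test of level $\alpha_{12}$ with at least the power of the UMPU test. It is therefore unbiased and has the same power. By part 1 the risks also agree under the null hypothesis.

3. The first inequality, applied to the graph in which only $e$ is absent, gives $\Delta_e\le0$ on that graph. By continuity, $\Delta_e\le0$ whenever $K_e=0$. In the same way the second inequality, applied to the complete graph, gives $\sum_e\Delta_e\ge0$ everywhere.

By sufficiency we may take $\varphi_e$ to be a function of $(\bar x,A)$. Let $K=I+yy^T+zz^T$ with $y,z\in\mathbb R^p$, and draw $\mu$ from $N(0,(I-K^{-1})/n)$. Then $\bar x\sim N(0,I/n)$, independently of $A$. Let $\chi_e(A)$ be the average of $\varphi_e-\varphi^c_e$ over this law of $\bar x$. The integrals
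$$
L_e(y,z)=\int\chi_e(A)(\det A)^{(n-p-2)/2}\exp\{-(\tr A+y^TAy+z^TAz)/2\}\,dA
$$
satisfy $\sum_eL_e\ge0$, and $L_{ij}\le0$ when $y_j=z_i=0$.

The measure $d\Lambda=(\det A)^{(n-p-4)/2}\exp(-\tr A/2)\,dA$ is finite because $n\ge p+3$. This justifies the following uses of Fubini's theorem. Integration over all $y,z$ gives $\sum_e\int\chi_e\,d\Lambda\ge0$. Next,
$$
\int_{y_j=0}|y_i|\exp(-y^TAy/2)\,dy=\mathrm{const}\cdot\frac{(\det A_{-ij})^{1/2}}{\det A_{-j}}.
$$
Integrating $|y_i||z_j|L_{ij}$ over $y_j=z_i=0$ and using (\ref{jacobi}), we get $\int\chi_e(1-(r^e)^2)\,d\Lambda\le0$. Consequently
$$
\sum_e\int\chi_e\,\frac{(r^e)^2-c_e^2}{1-c_e^2}\,d\Lambda=\sum_e\int\chi_e\Bigl(1-\frac{1-(r^e)^2}{1-c_e^2}\Bigr)d\Lambda\ge0.
$$
But $\varphi_e-\varphi_e^c$ is nonnegative where $|r^e|<c_e$ and nonpositive elsewhere, so each integrand is nonpositive. Hence $\chi_e=0$, and then $\varphi_e=\varphi^c_e$, almost everywhere. \hfill$\square$

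\section{Partial correlation tests for the edges of a four-cycle}\label{sec:cycle}

In this section and the next, $e$ ranges over the cycle $\mathcal E=\{13,14,23,24\}$, and the numbers $\alpha_e,c_e\in(0,1)$ are arbitrary. Interchanging $1$ with $2$ and $3$ with $4$ if necessary, we assume $c_{13}\le c_{24}$. We fix $\beta'$ and $\beta$ with
$$
\bar c:=\max_{e\in\mathcal E}c_e<\beta'<\beta<1.
$$
For real $2\times2$ matrices let $\ip{\xi}{Y}=\tr\xi^TY$, let $\|Y\|$ be the operator norm, and let $|\xi|=\max_{\|Y\|\le1}\ip{\xi}{Y}$. Put $B_\rho=\{Y:\|Y\|<\rho\}$. The derivative in a direction $V$ is denoted by $\partial_V$.

For a small angle $\omega>0$ put
$$
u_1=u_3=u=(1,0)^T,\qquad u_2=u_4=v=(\cos\omega,\sin\omega)^T,
$$
and let $U$ be the matrix with columns $u,v$. The four matrices $E_{ij}=u_iu_j^T$, $i\in\{1,2\}$, $j\in\{3,4\}$, form a basis. We write $\xi_e=\ip{\xi}{E_e}$. For $Y\in B_1$ define
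\begin{equation}\label{slice}
R(Y)=\sin^2\omega
\begin{pmatrix}U^{-1}&0\\0&U^{-1}\end{pmatrix}
\begin{pmatrix}I&Y\\Y^T&I\end{pmatrix}
\begin{pmatrix}U^{-1}&0\\0&U^{-1}\end{pmatrix}^T.
\end{equation}
This is a positive definite correlation matrix with $R_{12}=R_{34}=-\cos\omega$. If $Y=\sum_ey_eE_e$, then $R_e=y_e\sin^2\omega$ for $e\in\mathcal E$. In particular, $r_e(Y):=r^e(R(Y))$ is strictly increasing in the direction $E_e$. Inverting (\ref{slice}) gives
\begin{equation}\label{rij}
r_{ij}(Y)=\frac{u_i^T(I-YY^T)^{-1}Yu_j}{\sqrt{u_i^T(I-YY^T)^{-1}u_i\cdot u_j^T(I-Y^TY)^{-1}u_j}}.
\end{equation}
Thus $r_e(-Y)=-r_e(Y)$. The function $r_{13}$ does not depend on $\omega$, and every $r_e$ tends to $r_{13}$ as $\omega\to0$, uniformly on compact subsets of $B_1$. In coordinates,
\begin{equation}\label{r13}
r_{13}(Y)=\frac{t(1-d^2)+ss'd}{\sqrt{(1-d^2-s^2)(1-d^2-s'^2)}},\qquad Y=\begin{pmatrix}t&s\\s'&d\end{pmatrix}.
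\end{equation}

For a unit vector $z=(z_1,z_2)^T$ put $z_\perp=(-z_2,z_1)^T$ and
$$
[t,s,d]_z=t\,zz^T+s(zz_\perp^T+z_\perp z^T)+d\,z_\perp z_\perp^T,
$$
$$
\Gamma_z^\gamma(s,d)=\Bigl[\gamma-s^2\frac{\gamma+d}{1-d^2},\,s,\,d\Bigr]_z,\qquad J=[0,1,0]_u .
$$
By (\ref{r13}) and the rotation invariance of (\ref{rij}),
\begin{equation}\label{level}
r_{13}(\Gamma_u^\gamma(s,d))=\gamma,\qquad r_{24}(\Gamma_v^\gamma(s,d))=\gamma
\end{equation}
whenever the arguments lie in $B_1$.

Let $\kappa(x)=\exp(x)-1-x$. A {\em limit Bayes system} consists of quadratic forms $Q,Q_e$, Borel measures $\pi,\pi_e$ on the nonzero $2\times2$ matrices, and affine functions $\ell_e$, $e\in\mathcal E$, with the following properties.
\begin{itemize}
\item[(i)] $0\le Q_e\le Q$, $0\le\pi_e\le\pi$, and $\int\kappa(\beta|\xi|)\,d\pi<\infty$.
\item[(ii)] $Q_e(E_e)=0$, and $\pi_e$ is concentrated on $\{\xi_e=0\}$.
\item[(iii)] Put
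$$
m(Y)=Q(Y)+\int\kappa(\ip{\xi}{Y})\,d\pi,\qquad m_e(Y)=Q_e(Y)+\int\kappa(\ip{\xi}{Y})\,d\pi_e ,
$$
and $g_e=\alpha_em-m_e-\ell_e$. Then $g_e(Y)(|r_e(Y)|-c_e)\ge0$ for all $Y\in B_\beta$.
\end{itemize}
Here $\pi$ plays the role of a prior, $\pi_e$ is its part on the null hypothesis for $e$, and the sign of $g_e$ gives the Bayes decision. The polynomial terms come from prior mass that collapses to the origin. Limits of this form are familiar from complete class theorems for a single test \cite{BM89}.

\begin{teo}\label{t:nobayes}
If $\omega$ is small enough, then in every limit Bayes system all the functions $\ell_e$ are zero.
\end{teo}

\noindent
{\bf Proof.} We begin with some consequences of the definition. By (ii), $m_e$ is constant in the direction $E_e$. By (iii) and the monotonicity of $r_e$,
\begin{equation}\label{zero}
g_e(Y)=0\quad\mbox{if } Y\in B_\beta \mbox{ and } |r_e(Y)|=c_e.
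\end{equation}
By (i), $g_e$ extends holomorphically to the complex matrices $Y$ with $\re Y\in B_\beta$, and each of its derivatives of order at least two is bounded on $\{\|\re Y\|\le\beta'\}$. For real $V$,
\begin{equation}\label{fourth}
\partial_V^4g_e(Y)=\int\ip{\xi}{V}^4\exp\ip{\xi}{Y}\,(\alpha_e\,d\pi-d\pi_e).
\end{equation}
The convex set of real matrices
$$
\mathcal D=\Bigl\{Y:\int_{|\xi|>1}\exp\ip{\xi}{Y}\,d\pi<\infty\Bigr\}
$$
contains $B_\beta$, and $m$, $m_e$, $g_e$ are real analytic in its interior. Steps 1 and 2 show that $\mathcal D$ reaches well beyond $B_1$, and Steps 3 and 4 deduce that the system is trivial. Each requirement that $\omega$ be small will depend only on $\beta$, $\beta'$ and the $c_e$. We write $c=c_{24}$, $c'=c_{13}$ and $\zeta=\ip{\xi}{J}$.

\medskip
\noindent
{\em Step 1. The part of $\pi$ on $\{\xi_{13}=0\}$.} Let $\mathcal T$ be the connected component of $(0,c)$ in the open set
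$$
\{(s,d)\in\mathbb C^2: d^2\ne1,\ \re\Gamma_v^c(s,d)\in B_\beta\}.
$$
By (\ref{level}) and (\ref{zero}), the holomorphic function $g_{24}\circ\Gamma_v^c$ vanishes at the real points near $(0,c)$. Hence it vanishes on $\mathcal T$. For real $k,\sigma$ and $\tau>0$, the identity
$$
\frac{d+c}{d^2-1}=\frac1{d-c}\Bigl(1+\frac{1-c^2}{d^2-1}\Bigr)
$$
gives
\begin{equation}\label{path}
\Gamma_v^c(\sigma-\ii k\tau,c+\ii\tau)=cI+\ii\tau[k^2,-k,1]_v+\sigma[-2k,1,0]_v+qE_{24},
\end{equation}
where
$$
q=\frac{\sigma^2}{\ii\tau}+\frac{(1-c^2)(\sigma-\ii k\tau)^2}{\ii\tau((c+\ii\tau)^2-1)}.
$$
This $q$ is a quadratic polynomial in $\sigma$ whose coefficients are $O(1/\tau)$ as $\tau\to\infty$, uniformly for $0\le k\le\cot\omega$. Since $u=v\cos\omega-v_\perp\sin\omega$, for $k=\cot\omega$ we have
$$
[k^2,-k,1]_v=E_{13}/\sin^2\omega,\qquad V:=[-2k,1,0]_v=-2kE_{13}-J.
$$

Choose $\sigma_0>0$ with $c+\sigma_0\|V\|<\beta'$. For large $\tau$ and $|\sigma|<\sigma_0$, the point $(\sigma-\ii\tau\cot\omega,c+\ii\tau)$ belongs to $\mathcal T$. To reach it, first move $d$ from $c$ to $c+\ii\tau$ with $s=0$; the real part of $\Gamma_v^c$ stays equal to $cI$. Then increase $k$ from $0$ to $\cot\omega$ with $\sigma=0$, and finally move $\sigma$. By (\ref{path}), the real part stays in $B_{\beta'}$ throughout. Therefore
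$$
g_{24}\bigl(cI+\sigma V+\ii\tau E_{13}/\sin^2\omega+qE_{24}\bigr)=0,\qquad|\sigma|<\sigma_0.
$$

Differentiate four times in $\sigma$. The argument is quadratic in $\sigma$, so only derivatives of $g_{24}$ of orders two, three and four occur, and these are bounded. Every term other than $\partial_V^4g_{24}$ contains a derivative of $q$ and is $O(1/\tau)$. Removing $qE_{24}$ from the argument also costs $O(1/\tau)$, because the fifth derivatives are bounded. Thus
$$
\partial_V^4g_{24}\bigl(cI+\sigma V+\ii\tau E_{13}/\sin^2\omega\bigr)\to0\quad\mbox{as }\tau\to\infty.
$$
Insert (\ref{fourth}), average over $\tau\in[0,T]$, and let $T\to\infty$. The average of $\exp(\ii\tau\xi_{13}/\sin^2\omega)$ converges boundedly to $\ind{\xi_{13}=0}$. On this set $\ip{\xi}{V}=-\zeta$. After changing the sign of $\sigma$ we obtain, for $|\sigma|<\sigma_0$,
\begin{equation}\label{restricted}
\alpha_{24}\int_{\xi_{13}=0}\zeta^4\exp(c\ip{\xi}{I}+\sigma\zeta)\,d\pi=\int_{\xi_{13}=0}\zeta^4\exp(c\ip{\xi}{I}+\sigma\zeta)\,d\pi_{24}.
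\end{equation}
As functions of $\sigma$, both sides are moment generating functions of finite measures on the line. They agree near zero, so the measures coincide. Hence (\ref{restricted}) holds for all real $\sigma$, the value $+\infty$ being allowed.

Now $E_{24}=E_{13}\cos2\omega+J\sin\omega\cos\omega+I\sin^2\omega$. On the right side of (\ref{restricted}) we have $\xi_{13}=\xi_{24}=0$, and so $\zeta=-\ip{\xi}{I}\tan\omega$. The exponent there equals $(c-\sigma\tan\omega)\ip{\xi}{I}$. By (i), both sides of (\ref{restricted}) are finite for $|\sigma|<(\beta-c)\cot\omega$.

\medskip
\noindent
{\em Step 2. The whole measure $\pi$.} Put $Y_*=c'I-2c'E_{13}$. Then $Y_*+sJ=\Gamma_u^{-c'}(s,c')$, so $g_{13}(Y_*+sJ)=0$ for small real $s$. By (\ref{fourth}) and (ii),
\begin{equation}\label{line}
\alpha_{13}\int\zeta^4\exp(\ip{\xi}{Y_*}+s\zeta)\,d\pi=\int\zeta^4\exp(c'\ip{\xi}{I}+s\zeta)\,d\pi_{13}.
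\end{equation}
As in Step 1, this equality extends to all real $s$. We have $\pi_{13}\le\pi$, and $\exp(xc'/c)\le1+\exp(x)$ because $c'\le c$. So the right side of (\ref{line}) is at most
$$
\int_{\xi_{13}=0}\zeta^4\bigl\{1+\exp\bigl(c\ip{\xi}{I}+(sc/c')\zeta\bigr)\bigr\}\,d\pi.
$$
By Step 1 this is finite for $s=\pm L$, where
$$
L=\frac{c'(\beta-c)}{2c}\cot\omega.
$$
Hence $\exp\ip{\xi}{Y_*\pm LJ}$ is $\pi$-integrable over $\{|\zeta|>1\}$. On $\{|\zeta|\le1\}$ it is at most $\exp(L+\ip{\xi}{Y_*})$, and $Y_*\in\mathcal D$. It follows that $Y_*\pm LJ\in\mathcal D$.

For $\|Y\|<\beta'$ and $|s|<2<L$ we can write
$$
Y+sJ=\frac{|s|}L(Y_*\pm LJ)+\Bigl(1-\frac{|s|}L\Bigr)Y',\qquad\|Y'\|\le\frac{\beta'+2/L}{1-2/L}.
$$
Since $L\to\infty$ as $\omega\to0$, we have $Y'\in B_\beta$ for small $\omega$. Then $\mathcal D$ contains the open, convex, symmetric set
$$
\mathcal C=\{Y+sJ:\|Y\|<\beta',\ |s|<2\}.
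$$

\medskip
\noindent
{\em Step 3. A direction in which $m$ is constant.} Consider the orthogonal matrix
$$
J_\omega=\frac{E_{24}-E_{13}}{\sin\omega}=[-\sin\omega,\cos\omega,\sin\omega]_u=[\sin\omega,\cos\omega,-\sin\omega]_v
$$
and the curves
$$
C_{13}^\pm(s)=\Gamma_u^{\pm c'}(s,\sin\omega),\qquad C_{24}^\pm(s)=\Gamma_v^{\pm c}(s,-\sin\omega),\qquad0\le s\le\cos\omega.
$$
All four curves end at $J_\omega$. Let $e\in\{13,24\}$. As $\omega\to0$, the difference between $C_e^\pm(s)$ and $\pm c_e(1-s^2)E_{13}+sJ$ tends to zero uniformly. So for small $\omega$ the curves lie in $\mathcal C$ and start in $B_\beta$. By (\ref{level}) and (\ref{zero}), $g_e(C_e^\pm(s))=0$ for small $s$, and by analyticity this holds along the whole curves. Moreover,
$$
C_e^+(s)-C_e^-(s)=2c_e(1-s^2/\cos^2\omega)E_e.
$$
For $s<\cos\omega$, Rolle's theorem gives a zero of $\partial_{E_e}g_e$ between $C_e^-(s)$ and $C_e^+(s)$. Letting $s\to\cos\omega$, we find $\partial_{E_e}g_e(J_\omega)=0$. The curves $-C_e^\pm$ give the same conclusion at $-J_\omega$.

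Since $\partial_{E_e}m_e=0$ and $\partial_{E_e}\ell_e$ is constant, $\partial_{E_e}m$ takes equal values at $J_\omega$ and $-J_\omega$. This holds for $e=13$ and $e=24$, so it also holds for $\partial_{J_\omega}m$. The convex function $m$ is therefore affine on the segment from $-J_\omega$ to $J_\omega$. In particular,
$$
0=\partial^2_{J_\omega}m(0)=2Q(J_\omega)+\int\ip{\xi}{J_\omega}^2d\pi.
$$
By (i), $m$ and all four $m_e$ are constant in the direction $J_\omega$. Hence all four $g_e$ are affine on every line in this direction.

\medskip
\noindent
{\em Step 4. Conclusion.} Let $e\in\mathcal E$, $s_0=(\beta-\bar c)/2$ and $Y_e=c_e(1-s_0^2/2)E_{13}$. By (\ref{r13}),
$$
0<r_{13}(Y_e)<c_e<c_e\frac{1-s_0^2/2}{1-s_0^2}=r_{13}(Y_e\pm s_0J).
$$
As $\omega\to0$, we have $r_e\to r_{13}$ and $J_\omega\to J$. So for small $\omega$ and all $Y$ near $Y_e$, the points $Y$ and $Y\pm s_0J_\omega$ lie in $B_\beta$ and satisfy $|r_e(Y)|<c_e<|r_e(Y\pm s_0J_\omega)|$. By (iii) and Step 3,
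$$
0\ge g_e(Y)=\tfrac12\{g_e(Y+s_0J_\omega)+g_e(Y-s_0J_\omega)\}\ge0.
$$
Thus $g_e$ vanishes on an open set, and hence on $B_\beta$. Then
$$
0=\partial_{E_e}^2g_e(0)=\alpha_e\Bigl(2Q(E_e)+\int\xi_e^2\,d\pi\Bigr),\qquad e\in\mathcal E.
$$
The $E_e$ form a basis, so $Q=0$ and $\pi=0$. Therefore $m=m_e=0$ and $\ell_e=-g_e=0$. \hfill$\square$

\section{Simultaneous correction of the individual tests}\label{sec:correction}

We now find finitely many points at which the four decisions can be changed with profit. A positive weight below will mean that the edge is included more often, and a negative weight that it is included less often.

\begin{teo}\label{t:weights}
There exist $\omega>0$, a finite set $\mathcal Y\subset B_1$ and real numbers $\lambda_e(Y)$, $e\in\mathcal E$, $Y\in\mathcal Y$, such that
\begin{equation}\label{signs}
|r_e(Y)|\ne c_e,\qquad\lambda_e(Y)(|r_e(Y)|-c_e)\le0,
\end{equation}
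and the function
$$
F(\xi)=\sum_{e\in\mathcal E}\bigl(\alpha_e-\ind{\xi_e=0}\bigr)\sum_{Y\in\mathcal Y}\lambda_e(Y)\exp\ip{\xi}{Y}
$$
satisfies $F(0)=0$ and $F(\xi)>0$ for all $\xi\ne0$.
\end{teo}

\noindent
{\bf Proof.} {\em Step 1. Choice of $\omega$ and of the points.} Let $\mathcal Z=\{Y\in B_1:r_{13}(Y)=0\}$. Taking a Schur complement in the middle factor of (\ref{slice}) shows that $Y\in B_1$ exactly when $d^2+s^2<1$, $d^2+s'^2<1$ and the fraction in (\ref{r13}) lies in $(-1,1)$. So $\mathcal Z$ is the graph of $t=-ss'd/(1-d^2)$ over the convex set $\{d^2+s^2<1,\ d^2+s'^2<1\}$. It is path connected and contains $0$.

Every orthogonal matrix with $|d|<1$ satisfies the same equation for $t$. Hence the closure of $\mathcal Z$ contains all orthogonal matrices. Their convex hull is the closed unit ball, so the convex hull of $\mathcal Z$ is $B_1$. Choose finitely many points of $\mathcal Z$ whose convex hull contains the closure of $B_\beta$, and join them to $0$ by paths in $\mathcal Z$. These paths form a compact set that does not depend on $\omega$. Fix $\omega$ so small that Theorem \ref{t:nobayes} applies and the paths lie in the open set
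$$
\mathcal U=\{Y\in B_1:|r_e(Y)|<c_e\mbox{ for all }e\in\mathcal E\}.
$$
Since the $E_e$ form a basis, the paths can be replaced by polygonal paths in $\mathcal U$ with the same endpoints, each link being parallel to some $E_e$. Let $\mathcal Y_0$ be the finite set of their vertices. The function $\kappa$ is convex and nonnegative, so
\begin{equation}\label{H}
H(\xi):=\sum_{Y\in\mathcal Y_0}\kappa(\ip{\xi}{Y})\ge\kappa(\beta|\xi|).
\end{equation}
The surfaces $|r_e|=c_e$ are nowhere dense. Choose finite sets $\mathcal Y_0\subset\mathcal Y_1\subset\dots\subset B_1$ which avoid them and whose union contains a dense subset of $B_\beta$.

\medskip
\noindent
{\em Step 2. Separation.} In the space of real arrays indexed by $\mathcal E\times\mathcal Y_k$, let $\mathcal V_k$ be the convex hull of the arrays
$$
\Bigl(\bigl(\alpha_e-\ind{\xi_e=0}\bigr)\kappa(\ip{\xi}{Y})/H(\xi)\Bigr)_{e,Y},\qquad\xi\ne0.
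$$
Let $\mathcal W_k$ be the convex cone of arrays $(\ell_e(Y)+z_{e,Y})_{e,Y}$, where the $\ell_e$ are affine and $z_{e,Y}(|r_e(Y)|-c_e)\ge0$.

Suppose that the distance between $\mathcal V_k$ and $\mathcal W_k$ is positive for some $k$. Then some linear functional, with coefficients $\lambda_e(Y)$, is positive on $\mathcal V_k$ and nonpositive on $\mathcal W_k$. The second property gives (\ref{signs}), and also $\sum_Y\lambda_e(Y)\ell(Y)=0$ for every $e$ and every affine $\ell$. So $F(0)=0$, and the exponential in $F$ may be replaced by $\kappa$. The first property then gives $F(\xi)>0$ for $\xi\ne0$, and the theorem holds with $\mathcal Y=\mathcal Y_k$.

It remains to exclude the case in which all these distances are zero. In that case there are, for each $k\ge1$, a finitely supported measure $\pi^k$ on $\{\xi\ne0\}$ with $\int H\,d\pi^k=1$ and affine functions $\ell_e^k$ with the following property. Put
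$$
m^k(Y)=\int\kappa(\ip{\xi}{Y})\,d\pi^k,\qquad m_e^k(Y)=\int_{\xi_e=0}\kappa(\ip{\xi}{Y})\,d\pi^k.
$$
Then for $Y\in\mathcal Y_k$,
\begin{equation}\label{approx}
\alpha_em^k(Y)-m_e^k(Y)-\ell_e^k(Y)\ \begin{cases}\le1/k,&|r_e(Y)|<c_e,\\ \ge-1/k,&|r_e(Y)|>c_e.\end{cases}
\end{equation}

\medskip
\noindent
{\em Step 3. The affine terms do not tend to zero.} Put $M_k=\max_e\sup_{B_1}|\ell_e^k|$. Let $Y',Y$ be consecutive vertices of one of the polygonal paths, with $Y-Y'$ parallel to $E_e$. Then $m_e^k(Y)=m_e^k(Y')\le m^k(Y')$. As $Y\in\mathcal U$, (\ref{approx}) gives
$$
\alpha_em^k(Y)\le m^k(Y')+M_k+1/k.
$$
Start from $m^k(0)=0$ and apply this inequality along the paths. For a constant $C$ independent of $k$ we get
$$
1=\sum_{Y\in\mathcal Y_0}m^k(Y)\le C(M_k+1/k).
$$
Hence $M_k\ge1/(2C)$ for large $k$.

\medskip
\noindent
{\em Step 4. Passage to the limit.} Write $\xi=\rho\eta$ with $\rho=|\xi|$. Regard
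$$
d\nu^k=M_k^{-1}\kappa(\beta|\xi|)\,d\pi^k,\qquad d\nu_e^k=\ind{\xi_e=0}\,d\nu^k
$$
as measures on the compact space $\{(\rho,\eta):0\le\rho\le\infty,\ |\eta|=1\}$. By (\ref{H}) their masses are at most $2C$ for large $k$. Along a subsequence they converge weakly to measures $\nu,\nu_e$, and the $\ell_e^k/M_k$ converge to affine functions $\ell_e$ which are not all zero. We have $\nu_e\le\nu$, and $\nu_e$ is concentrated on the closed set $\{\eta_e=0\}$.

For $Y\in B_\beta$, the ratio $\kappa(\rho\ip{\eta}{Y})/\kappa(\beta\rho)$ extends continuously to this space. Its value is $\ip{\eta}{Y}^2/\beta^2$ at $\rho=0$ and zero at $\rho=\infty$. Define
$$
Q(Y)=\beta^{-2}\int_{\rho=0}\ip{\eta}{Y}^2d\nu,\qquad d\pi=\frac{d\nu}{\kappa(\beta\rho)}\ \mbox{ on }0<\rho<\infty,
$$
and define $Q_e,\pi_e$ from $\nu_e$ in the same way. Then (i) and (ii) hold, and on $B_\beta$ we have $m^k/M_k\to m$ and $m_e^k/M_k\to m_e$. Dividing (\ref{approx}) by $M_k$ and passing to the limit gives (iii) on a dense subset of $B_\beta$, and by continuity on all of $B_\beta$. We have obtained a limit Bayes system in which some $\ell_e$ is nonzero. This contradicts Theorem \ref{t:nobayes}. \hfill$\square$

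\section{Uniformly better multiple decision procedures}\label{sec:main}

We return to $p$ variables, and $e$ again ranges over all pairs. Let $R_{-e}$ denote the sample correlations other than $R_e$. The improved procedure still compares each partial correlation with two thresholds, but the thresholds now depend on $R_{-e}$.

\begin{teo}\label{t:dominate}
Let $n>p\ge4$, and let $a_e,b_e>0$ and $c_e\in(0,1)$ be arbitrary. There are measurable functions $c_e^-<c_e^+$ such that the nonrandomized procedure $\delta^+$ with the tests
\begin{equation}\label{new}
\varphi_e^+=\begin{cases}0,&c_e^-(R_{-e})<r^e<c_e^+(R_{-e}),\\1,&\mbox{otherwise},\end{cases}
\end{equation}
satisfies $Risk(\theta;\delta^+)<Risk(\theta;\delta^c)$ whenever $S(\theta)$ is nonempty. The risks are equal when $S(\theta)$ is empty.
\end{teo}

\noindent
{\bf Proof.} Identify a correlation matrix with the vector $(R_e)\in\mathbb R^{p(p-1)/2}$, and put $D_i=\sqrt{A_{ii}}$. By (\ref{wishart}), the joint density of $D=(D_i)$ and $R$ has the form
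\begin{equation}\label{density}
f_K(D)\,(\det R)^{(n-p-2)/2}\exp(h\cdot R),\qquad h_{ij}=-K_{ij}D_iD_j,
\end{equation}
where $f_K>0$.

\medskip
\noindent
{\em Step 1. One cycle.} Take $\omega$, $\mathcal Y$ and $\lambda_e$ from Theorem \ref{t:weights}, and let $\tilde R(Y)$ be the block diagonal matrix with blocks $R(Y)$ and $I_{p-4}$. Choose a small closed ball $\mathcal B$ centred at the origin of $\mathbb R^{p(p-1)/2}$. We require that the sets $\tilde R(Y)+\mathcal B$, $Y\in\mathcal Y$, be disjoint and consist of positive definite matrices, and that $|r^e|-c_e$ have constant sign on each of them for $e\in\mathcal E$. For $e\in\mathcal E$ put
$$
\psi_e(R)=\varphi_e^c(R)+\frac{\varepsilon\,(\det R)^{-(n-p-2)/2}}{a_e+b_e}\sum_{Y\in\mathcal Y}\lambda_e(Y)\ind{R\in\tilde R(Y)+\mathcal B},
$$
and for the other pairs put $\psi_e=\varphi_e^c$. Take $\varepsilon>0$ so small that $|\psi_e-\varphi_e^c|\le1/2$. By (\ref{signs}), $0\le\psi_e\le1$. So the $\psi_e$ define a randomized procedure.

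Let $\xi=\xi(K,D)$ be the $2\times2$ matrix with $\xi_e=h_e\sin^2\omega$ for $e\in\mathcal E$. Then $h\cdot\tilde R(Y)=h\cdot\tilde R(0)+\ip{\xi}{Y}$, and $\xi_e=0$ exactly when $K_e=0$. By (\ref{gain}) and (\ref{density}), the risk of $\delta^c$ minus the risk of the new procedure equals
$$
\varepsilon\int f_K(D)\Bigl(\int_{\tilde R(0)+\mathcal B}\exp(h\cdot R)\,dR\Bigr)F(\xi(K,D))\,dD.
$$
By Theorem \ref{t:weights}, this is positive if $S(\theta)$ meets $\mathcal E$ and zero otherwise.

\medskip
\noindent
{\em Step 2. All cycles.} Since $p\ge4$, every pair belongs to a four-cycle of the complete graph. Carry out Step 1 for each four-cycle and average the resulting tests, keeping the notation $\psi_e$. The right side of (\ref{gain}) is linear in the tests. So the averaged procedure has smaller risk than $\delta^c$ on every nonempty graph and the same risk on the empty graph.

\medskip
\noindent
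{\em Step 3. Removing the randomization.} We use the moment matching device of Matthes and Truax \cite{MT67}. Fix $e$ and $R_{-e}$, and regard $\psi_e$ as a function of $r=r^e\in(-1,1)$. By (\ref{jacobi}), the factor $(\det R)^{(n-p-2)/2}dR_e$ is proportional to the finite measure
$$
dP=(1-r^2)^{(n-p-2)/2}dr.
$$
The mass $\int(1-\psi_e)\,dP$ lies strictly between $0$ and the total mass of $P$. Slide an interval of this $P$-mass from the left end of $(-1,1)$ to the right end. Its first moment increases continuously and strictly. The two extreme positions give the least and the greatest first moment among all $[0,1]$-valued functions of this mass. Hence exactly one interval $(c_e^-,c_e^+)$ has the same mass and first moment as $1-\psi_e$. The map from the endpoints to these two numbers is a continuous injection on a $\sigma$-compact set, so its inverse is Borel. Thus $c_e^\pm$ are measurable functions of $R_{-e}$.

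Define $\varphi_e^+$ by (\ref{new}). The difference $\varphi_e^+-\psi_e$ is orthogonal to affine functions in $L^2(P)$. It is nonpositive inside the interval and nonnegative outside. The function $\exp(h_eR_e)$ is convex in $r$. After subtracting the affine function that agrees with it at $c_e^-$ and $c_e^+$, it has the same pattern of signs. Therefore
$$
\int(\varphi_e^+-\psi_e)\exp(h_eR_e)\,dP\ge0,
$$
with equality if $h_e=0$. By (\ref{density}), $\E_\theta\varphi_e^+\ge\E_\theta\psi_e$ for all $\theta$, with equality if $K_e=0$. So replacing each $\psi_e$ by $\varphi_e^+$ does not increase the risk, and it leaves the risk unchanged on the empty graph. \hfill$\square$

\medskip
Our main result is the following strengthening of the optimality inequality of \cite{KKKP17b}.

\begin{teo}\label{t:main}
Let $n>p\ge4$ and $a_e,b_e>0$. There is a procedure $\delta^+$ of the form (\ref{new}) such that, for every $w$-unbiased procedure $\delta$ and every $\theta$,
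$$
Risk(\theta;\delta^+)\le Risk(\theta;\delta^{ou})\le Risk(\theta;\delta),
$$
and the first inequality is strict if and only if $\Sigma$ is not diagonal. Thus no $w$-unbiased procedure is admissible. In particular, if $0<\alpha<1$, $a_e=1-\alpha$ and $b_e=\alpha$, then
$$
(1-\alpha)\E_\theta N_I(\delta^+)+\alpha\E_\theta N_{II}(\delta^+)<(1-\alpha)\E_\theta N_I(\delta)+\alpha\E_\theta N_{II}(\delta)
$$
for every $w$-unbiased $\delta$, including $\delta^{ou}$, whenever the true graph has an edge.
\end{teo}

\noindent
{\bf Proof.} Apply Theorem \ref{t:dominate} to the thresholds of $\delta^{ou}$, and then use Theorem \ref{t:known}. The graph $S(\theta)$ is empty exactly when $\Sigma$ is diagonal. For constant losses $a,b$ the risk equals $a\E_\theta N_I+b\E_\theta N_{II}$. \hfill$\square$

\section{Concluding remarks}\label{sec:remarks}

With four or more variables, the best unbiased procedure for GGMS can be improved at every nondiagonal covariance matrix at once. By Theorem \ref{t:limits}, this is the largest possible set of strict improvement. For $n\ge p+3$, the same theorem shows that a better procedure must increase one of the two expected error counts at some parameter values. Theorem \ref{t:dominate} also covers the Bonferroni and \v{S}id\'ak thresholds, although the improved procedure need not keep their familywise error rate.

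Two questions are left open. The first is the case $p=3$, where there is no four-cycle; for $p=2$ the procedure $\delta^{ou}$ is admissible. The second is the size of the gain. The weights in Theorem \ref{t:weights} come from a separation argument, so the proof gives neither explicit thresholds nor a numerical lower bound for the reduction in risk, which may be very small.

\end{document}
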